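# How Hard Is It to Consider? Tight Approximation Bounds for the Consideration Set Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the consideration set model, a customer draws a set of products and buys uniformly at random among those of them that are offered. Akchen and Mitrofanov showed that assortment optimization under this model is NP-hard to approximate within $O(n^{1/2-\epsilon})$, where $n$ is the number of products, and left the correct factor open. We show that the problem is NP-hard to approximate within $n^{1-\epsilon}$, which settles the exponent. We then prove two finer results. With $k$ customer types, factor $k/(\log k)^c$ is unattainable for some constant $c$ under the randomized exponential time hypothesis, whereas offering a single product attains factor $k$. When consideration sets have at most $d$ products, we give a randomized algorithm with factor $d/9+d^{o(1)}$, and we show that factor $d/9-\epsilon$ is NP-hard under the Unique Games Conjecture.

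## 1. Introduction

Shoppers rarely examine everything on offer. They draw up a shortlist, called a consideration set, and choose from it. Akchen and Mitrofanov (2025) isolate the first of these two stages in the *consideration set model* (CSM), where the shortlist has an arbitrary distribution and the final choice is uniform. The model lets one ask how much of the difficulty of assortment planning comes from consideration alone.

Their Theorem 4 gives a partial answer: the optimal revenue is NP-hard to approximate within $O(n^{1/2-\epsilon})$. For general ranking-based preferences, the bound is $n^{1-\epsilon}$ (Aouad et al. 2018). Akchen and Mitrofanov leave open where in this range the CSM lies. We answer this question and make the following contributions.

- *The number of products.* The problem is NP-hard to approximate within $n^{1-\epsilon}$ (Theorem 1). Offering every product attains factor $n$, so the exponent is optimal.

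- *The number of customer types.* Unless 3SAT has subexponential randomized algorithms, no efficient algorithm improves on the trivial factor $k$ by more than a polylogarithmic factor (Theorem 2). The best bound we know of in the literature is $k^{1-\epsilon}$, even for the more general mixed multinomial logit (mixed MNL) model.

- *The size of the consideration sets.* When each customer considers at most $d$ products, a semidefinite program yields factor $d/9+d^{o(1)}$ (Theorem 3). Under the Unique Games Conjecture, the constant $1/9$ is optimal (Theorem 4).

### 1.1. Related Literature on Approximating Assortments

Aouad et al. (2018) introduced the reduction from independent set with geometrically increasing prices, and Akchen and Mitrofanov (2025) adapted it to the CSM. Theorem 1 uses that construction. What is new there is the way an independent set is recovered from an assortment. Désir et al. (2022) prove $k^{1-\epsilon}$ hardness for mixtures of $k$ MNL models. For preference lists of length at most $d$, Feldman et al. (2019) obtain a factor of at most $ed/2$ by linear programming. For the CSM, Akchen and Mitrofanov show that exact optimization is NP-hard already for $d=2$.

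Our proofs draw on several established ideas. Theorem 2 combines random sparsification of a graph of local assignments (Feige et al. 1996, Zuckerman 1996) with list decoding of label cover, as in Lund and Yannakakis (1994). Theorem 3 uses a random projection followed by independent rounding, a scheme studied by Feige and Langberg (2006). Theorem 4 follows the framework of Khot et al. (2007) and Raghavendra (2008), with a replacement argument in the style of Mossel et al. (2010). Its multiscale choice of prices is related to the acyclic constructions of Guruswami et al. (2011) and Lee (2015).

## 2. Model Description

### 2.1. The Assortment Problem

Let $N=[n]=\{1,\dots,n\}$ be the set of products, with prices $r_i>0$. A CSM is a list $\mathcal C$ of $k$ nonempty subsets of $N$, called customer types, with probabilities $\lambda_C$. Let $d=\max_C|C|$. All numbers are rational and written in binary.

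For an assortment $S\subseteq N$, let $\mathrm{Rev}_C(S)$ be the average price in $C\cap S$, or zero if this set is empty. The problem is to maximize

$$
\mathrm{Rev}(S)=\sum_{C\in\mathcal C}\lambda_C\,\mathrm{Rev}_C(S)=\sum_{C\in\mathcal C}\ \sum_{i\in C\cap S}\frac{\lambda_C\,r_i}{|C\cap S|}. \tag{1}
$$

Write $\mathrm{OPT}$ for the maximum. An algorithm has *factor* $\Gamma$ if its expected revenue is at least $\mathrm{OPT}/\Gamma$.

We always have $\mathrm{OPT}\le\sum_C\lambda_C\max_{i\in C}r_i$. Offering all products earns at least a $1/d$ fraction of this sum, and the best single product earns at least a $1/k$ fraction. Thus factors $d\le n$ and $k$ are trivial.

### 2.2. Label Cover

A *label cover instance* is a bipartite multigraph $(U,W,E)$ without isolated vertices, together with a map $\pi_e:[R]\to[R]$ for each edge. A labeling $\sigma:U\cup W\to[R]$ satisfies $e=(u,w)$ if $\pi_e(\sigma(w))=\sigma(u)$. The *value* of the instance is the largest fraction of edges that a labeling satisfies. We write $\nu$ and $\mu$ for the distributions of the endpoints $u\in U$ and $w\in W$ of a uniformly random edge.

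Theorem 2 uses the following consequence of the two-query PCP theorem.

**Fact 1** (Moshkovitz and Raz 2010). *There is a constant $a\ge1$ with the following property. Given a 3SAT formula of size $m$ and $\delta\in[m^{-1/a},1/2]$, one can construct a label cover instance with $|E|\le(m/\delta)^a$ and $R\le2^{\delta^{-a}}$, in time polynomial in these two bounds. Its value is $1$ if the formula is satisfiable and at most $\delta$ otherwise.*

The *Unique Games Conjecture* (Khot 2002) concerns instances in which every $\pi_e$ is a bijection. It states that for every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$. A proof has been announced in a recent preprint (OpenAI 2026). We keep the conjecture as an explicit hypothesis and use it only in Theorem 4.

## 3. Hardness and Inapproximability

### 3.1. From Assortments to Independent Sets

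Let $G$ be a graph on $n$ vertices with independence number $\alpha(G)$. A *layering* of $G$ is an ordered partition of its vertices into cliques $V_1,\dots,V_k$ such that all vertices of $V_j$ have the same set $D_j$ of neighbors in $V_1\cup\dots\cup V_{j-1}$. Any ordered partition into single vertices is a layering.

A layering defines an instance of Problem (1). The products are the vertices, and those in $V_j$ have price $k^j$. Customer type $j$ has consideration set $C_j=V_j\cup D_j$ and probability $Zk^{-j}$, where $Z$ is the normalizing constant. Let $H_n=\sum_{t=1}^n1/t$.

**Lemma 1.** *This instance satisfies $\mathrm{OPT}\ge Z\alpha(G)$. Conversely, from any assortment $S$ one can compute in polynomial time an independent set $I$ with*
$$\mathrm{Rev}(S)\le Z\,(H_n|I|+1).$$

*Proof.* Suppose that $S$ is independent. If $S$ meets $V_j$, then $C_j\cap S$ is a single vertex of $V_j$, so type $j$ contributes $Z$. Hence $\mathrm{Rev}(S)\ge Z|S|$.

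Now let $S$ be arbitrary. Products in $D_j$ have price at most $k^{j-1}$, so their sales to type $j$ contribute at most $Z/k$. Therefore
$$
\frac{\mathrm{Rev}(S)}Z\le1+\sum_{j=1}^k\ \sum_{x\in V_j\cap S}\frac1{|C_j\cap S|}.
$$
Process the vertices of $S$ in increasing order of layer. Give each vertex $x$ the least positive integer $\chi(x)$ not yet given to one of its neighbors. If $x\in V_j$, its previously processed neighbors lie in $(C_j\cap S)\setminus\{x\}$, so $\chi(x)\le|C_j\cap S|$.

Let $I$ be a largest color class. It is independent, and the double sum is at most $\sum_{x\in S}1/\chi(x)\le H_n|I|$. $\square$

The earlier analysis separates the customer types by a single threshold at scale $\sqrt n$. The coloring treats all values of $|C_j\cap S|$ together and loses only a logarithm.

### 3.2. The Number of Products

**Theorem 1.** *For every fixed $\epsilon>0$, Problem (1) is NP-hard to approximate within factor $n^{1-\epsilon}$, even when $k=n$. Moreover, no polynomial-time algorithm has factor $n/2^{(\log n)^{3/4+\epsilon}}$ unless NP has bounded-error randomized quasi-polynomial-time algorithms.*

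*Proof.* Apply Lemma 1 to an arbitrary graph, layered into single vertices. An algorithm with factor $\Gamma$ yields an independent set $I$, which we may take to be nonempty, with
$$\alpha(G)\le\Gamma(H_n|I|+1)\le2\Gamma H_n|I|.$$
Maximum independent set is NP-hard to approximate within $n^{1-\epsilon/2}$ (Håstad 1999, Zuckerman 2007). It cannot be approximated within $n/2^{(\log n)^{3/4+\epsilon/2}}$ in polynomial time unless NP has bounded-error randomized quasi-polynomial-time algorithms (Khot and Ponnuswami 2006). In both cases, the slack in $\epsilon$ absorbs the factor $2H_n$ for large $n$. $\square$

### 3.3. The Number of Customer Types

Theorem 1 also gives hardness $k^{1-\epsilon}$. By using large layers, we can come much closer to $k$ than the cited bounds for independent set allow.

**Theorem 2.** *For every $\gamma\in(0,1)$ there is a constant $c$ with the following property. If a polynomial-time algorithm for Problem (1) has factor $k/(\log k)^c$ for all large $k$, then 3SAT on formulas of size $m$ has a bounded-error randomized algorithm with running time $2^{O(m^\gamma)}$.*

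In particular, the randomized exponential time hypothesis rules out factor $k/(\log k)^c$ for an absolute constant $c$.

The proof is in Section EC.1. Each layer lists all the ways to label a random sample of label cover vertices, which takes many products but only one customer type. Each type also carries a random set of forbidden labels. A correct labeling avoids this set with probability at least $1/2$. For an unsatisfiable formula, products from polylogarithmically many layers already imply so many different labels that they conflict with almost every later type.

Theorems 1 and 2 also hold for the mixed MNL model with $k$ segments and all attraction weights in $\{0,1\}$. That model replaces the denominator in (1) by $1+|C\cap S|$, which changes every revenue by a factor of at most two.

## 4. Small Consideration Sets

### 4.1. An Approximation Algorithm

**Theorem 3.** *Let $d\ge2$ and $M=\exp(8+2\sqrt{2\ln d})$. Problem (1) has a randomized algorithm, with running time polynomial in the input size for all $d$, whose factor is*
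$$
\Gamma_d=\frac{d+e^{24}+e^{10}M}{9(1-1/d)}=\frac d9+d^{o(1)}.
$$

The algorithm solves a semidefinite program with a unit vector $v_j$ for each product and a vector $y_{iC}$ for each pair $i\in C\in\mathcal C$:

$$
\begin{aligned}
\text{maximize}\quad&\sum_{C}\sum_{i\in C}\lambda_Cr_i\,\langle y_{iC},v_i\rangle\\
\text{subject to}\quad&\|y_{iC}\|^2\le\langle y_{iC},v_i\rangle&&(i\in C),\\
&\langle y_{iC},v_i+v_j\rangle\ge0&&(i,j\in C),\\
&\textstyle\sum_{j\in C}\langle y_{iC},v_i+v_j\rangle\le2&&(i\in C).
\end{aligned}\tag{2}
$$

It then draws a standard Gaussian vector $g$ and sets $\omega_j=e^{2\langle g,v_j\rangle}$. Given $g$, it offers each product $j$ independently with probability $\min\{1,\omega_j/M\}$. As is customary, we neglect the arbitrarily small numerical errors in solving (2) and in sampling.

*Proof of Theorem 3.* Given an assortment $S$, work in one dimension. Let $v_j=1$ for $j\in S$ and $v_j=-1$ otherwise. Let $y_{iC}=1/|C\cap S|$ for $i\in S$ and $y_{iC}=0$ otherwise. This is feasible for (2) with value $\mathrm{Rev}(S)$, so the optimum of (2) is at least $\mathrm{OPT}$.

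Now fix a feasible solution and a pair $i\in C$, and write
$$z=\langle y_{iC},v_i\rangle,\qquad b=3y_{iC},\qquad s_j=\langle y_{iC},v_i+v_j\rangle.$$
Since $z^2\le\|y_{iC}\|^2\le z$, we have $0\le z\le1$ and $\|b\|^2\le9z$. Let $P$ be the probability that a customer of type $C$ buys $i$ from the random assortment. It suffices to prove that $P\ge z/\Gamma_d$.

Let $Q=M+\sum_{j\in C}\omega_j$, and let $A$ be the event $\omega_i\le M$. Condition on $g$ and apply Jensen's inequality to the number of other offered products in $C$. This gives $P\ge\mathbb E[\mathbb I_A\,\omega_i/Q]$. By the Cauchy–Schwarz inequality,
$$
P\ \ge\ \frac{\big(\mathbb E[\mathbb I_A\,e^{\langle g,v_i+b\rangle}]\big)^2}{\mathbb E[Q\,e^{2\langle g,b\rangle}]}. \tag{3}
$$

We first bound the numerator. Recall that $\mathbb E e^{\langle g,x\rangle}=e^{\|x\|^2/2}$. Under the Gaussian measure reweighted by $e^{\langle g,v_i+b\rangle}$, the variable $\langle g,v_i\rangle$ is normal with variance one and mean $1+3z\le4$. The event $A$ says that this variable is at most $4+\sqrt{2\ln d}$, so $A$ has reweighted probability at least $1-1/(2d)$. Hence the numerator of (3) is at least
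$$(1-1/d)\,e^{\|v_i+b\|^2}=(1-1/d)\,e^{1+6z+\|b\|^2}.$$

Since $\langle b,v_j\rangle=3(s_j-z)$, the denominator equals
$$
Me^{2\|b\|^2}+\sum_{j\in C}e^{2\|b+v_j\|^2}
=e^{2\|b\|^2+2-12z}\Big(Me^{12z-2}+\sum_{j\in C}e^{12s_j}\Big).
$$
The $s_j$ are nonnegative and sum to at most two. By convexity, $e^{12s_j}\le1+\frac{s_j}2e^{24}$, so the last bracket is at most $e^{10}M+d+e^{24}$. Substituting in (3) gives
$$
P\ \ge\ \frac{e^{18z-1-\|b\|^2}}{9\Gamma_d}\ \ge\ \frac{e^{9z-1}}{9\Gamma_d}\ \ge\ \frac z{\Gamma_d},
$$
where the last step uses $e^{t-1}\ge t$. $\square$

### 4.2. A Matching Lower Bound

**Theorem 4.** *Assume the Unique Games Conjecture. For every fixed $d\ge10$ and $\epsilon>0$, Problem (1) is NP-hard to approximate within factor $d/9-\epsilon$ on instances whose consideration sets have at most $d$ products.*

The proof is in Section EC.2. It rests on two distributions on $\{0,1\}^d$ with the same first and second moments, which we read as two ways of offering the products in a consideration set. Under the first, the most expensive product is offered alone with probability at least $1/9$. The second is symmetric, so that product is bought with probability at most $1/d$. For a nearly satisfiable unique game, the seller can realize the first distribution. For a game of small value, no assortment does noticeably better than the second.

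For fixed $d$, a CSM is a ranking-based model of polynomial size with lists of length at most $d$ (Akchen and Mitrofanov 2025, Lemma 1). Under the same hypothesis, the linear dependence on $d$ in the guarantee of Feldman et al. (2019) is therefore necessary.

## 5. Concluding Remarks

Uniform choice in the second stage does not lower the exponent of inapproximability, which equals one in both $n$ and $k$. In terms of $d$, the best efficient algorithm improves on the guarantee for offering everything by a factor tending to nine, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

These results have some limits. The instances in Theorem 2 have quasi-polynomially many products in $k$, and we do not know whether factor $n/\mathrm{polylog}(n)$ is also hard. The constants in Theorem 3 are large, so that guarantee is of asymptotic interest. Finally, our hard instances have widely spread prices. This is unavoidable, because revenue-ordered assortments attain factor $1+\ln(r_{\max}/r_{\min})$ (Berbeglia and Joret 2020).

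## References

Akchen, Y.-C., D. Mitrofanov. 2025. Consider or choose? The role and power of consideration sets. arXiv:2302.04354, version of February 2025.

Aouad, A., V. Farias, R. Levi, D. Segev. 2018. The approximability of assortment optimization under ranking preferences. *Oper. Res.* 66(6).

Berbeglia, G., G. Joret. 2020. Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica* 82.

Désir, A., V. Goyal, J. Zhang. 2022. Capacitated assortment optimization: Hardness and approximation. *Oper. Res.* 70(2).

Feige, U., S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. 1996. Interactive proofs and the hardness of approximating cliques. *J. ACM* 43(2).

Feige, U., M. Langberg. 2006. The RPR² rounding technique for semidefinite programs. *J. Algorithms* 60(1).

Feldman, J., A. Paul, H. Topaloglu. 2019. Assortment optimization with small consideration sets. *Oper. Res.* 67(5).

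Guruswami, V., J. Håstad, R. Manokaran, P. Raghavendra, M. Charikar. 2011. Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM J. Comput.* 40(3).

Håstad, J. 1999. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Math.* 182.

Khot, S. 2002. On the power of unique 2-prover 1-round games. *STOC*.

Khot, S., G. Kindler, E. Mossel, R. O'Donnell. 2007. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* 37(1).

Khot, S., A. K. Ponnuswami. 2006. Better inapproximability results for MaxClique, chromatic number and Min-3Lin-Deletion. *ICALP*.

Lee, E. 2015. Hardness of graph pricing through generalized Max-Dicut. *STOC*.

Lund, C., M. Yannakakis. 1994. On the hardness of approximating minimization problems. *J. ACM* 41(5).

Moshkovitz, D., R. Raz. 2010. Two-query PCP with subconstant error. *J. ACM* 57(5).

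Mossel, E., R. O'Donnell, K. Oleszkiewicz. 2010. Noise stability of functions with low influences: Invariance and optimality. *Ann. Math.* 171(1).

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

OpenAI. 2026. The Unique Games Theorem. Preprint, github.com/openai/math.

Raghavendra, P. 2008. Optimal algorithms and inapproximability results for every CSP? *STOC*.

Zuckerman, D. 1996. On unapproximable versions of NP-complete problems. *SIAM J. Comput.* 25(6).

Zuckerman, D. 2007. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory Comput.* 3.

# Electronic Companion

## EC.1. Supplementary Proofs for Section 3

### Proof of Theorem 2

Take a formula of sufficiently large size $m$. With $a$ as in Fact 1, set
$$h=\big\lceil m^{\gamma/(2a+2)}\big\rceil,\qquad k=2^h,\qquad \ell=h+2,\qquad\delta=\frac1{8\ell}.$$
Then $\delta\ge m^{-1/a}$, so Fact 1 provides a label cover instance. Let $s=4+|W|\lceil\log_2(R+1)\rceil$.

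For $X\subseteq W\times[R]$, define the *footprint* of $X$ as
$$\Pi(X)=\{(u,\pi_e(t)):\ (w,t)\in X,\ e=(u,w)\in E\}.$$
We identify a partial labeling of $W$ with its set of pairs in $W\times[R]$.

**Construction.** For each $j\in[k]$, make the following random choices, all independently.

- Draw $w_{j1},\dots,w_{j\ell}$ from $\mu$.
- Form $B_j\subseteq U\times[R]$ by including each pair $(u,t)$ with probability $\nu(u)/2$.

Let $V_j=\{j\}\times[R]^\ell$ be a clique. The footprint of a vertex $(j,t_1,\dots,t_\ell)$ is that of $\{(w_{j1},t_1),\dots,(w_{j\ell},t_\ell)\}$. For $i<j$, join a vertex of $V_i$ to all of $V_j$ if its footprint meets $B_j$, and to none of $V_j$ otherwise. The resulting graph $G$ has $n=kR^\ell$ vertices, and $V_1,\dots,V_k$ is a layering.

**Claim 1.** *If the formula is satisfiable, then $\alpha(G)\ge k/4$ with probability at least $1-4/k$.*

**Claim 2.** *If the formula is unsatisfiable, then $\alpha(G)<2s$ with probability at least $7/8$.*

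We first deduce the theorem. By Lemma 1, the two claims give $\mathrm{OPT}\ge Zk/4$ and $\mathrm{OPT}\le Z(2sH_n+1)$, respectively. We have $\log n=O(h^{a+1})=O(m^{\gamma/2})$ and $s=m^{O(1)}$. Hence $4(2sH_n+1)<(\log k)^c$ for a constant $c$ depending only on $\gamma$. An algorithm with factor $k/(\log k)^c$ therefore distinguishes the two cases. Building the instance and running the algorithm takes time $2^{O(m^{\gamma/2})}$.

**Proof of Claim 1.** Let $\sigma$ satisfy every edge. Call $j$ *good* if $B_j$ contains no pair $(u,\sigma(u))$. Since $\sum_u\nu(u)/2=1/2$, each $j$ is good with probability at least $1/2$, independently of the others. By Chebyshev's inequality, at least $k/4$ indices are good with probability at least $1-4/k$.

For each good $j$, take the vertex $(j,\sigma(w_{j1}),\dots,\sigma(w_{j\ell}))$. Its footprint contains only pairs of the form $(u,\sigma(u))$. These vertices therefore form an independent set.

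**Proof of Claim 2.** We show that each of two properties fails with probability at most $2^{-s}\le1/16$.

*(i) Any $s$ of the $k$ samples together cover a subset of $W$ of $\mu$-measure at least $1/2$.*

Take a union bound over subsets of $W$ of measure below $1/2$ and over choices of $s$ indices. The failure probability is at most $2^{|W|}k^s2^{-\ell s}=2^{|W|-2s}\le2^{-s}$.

*(ii) For every partial labeling $\sigma$ of $W$ whose domain has $\mu$-measure at least $1/2$, fewer than $s$ of the sets $B_j$ are disjoint from $\Pi(\sigma)$.*

Fix such a $\sigma$ with domain $W'$, and let $L_u=\{t:(u,t)\in\Pi(\sigma)\}$. Label each $u$ by a uniformly random element of $L_u$ whenever this set is nonempty. An edge $(u,w)$ with $w\in W'$ is then satisfied with probability $1/|L_u|$. The instance has value at most $\delta$, so the Cauchy–Schwarz inequality over a random edge gives
$$
\frac14\le\mu(W')^2\le\mathbb E\Big[\frac{\mathbb I[w\in W']}{|L_u|}\Big]\cdot\mathbb E|L_u|\le\delta\sum_u\nu(u)|L_u|,
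$$
where $0/0=0$. Consequently, each $B_j$ misses $\Pi(\sigma)$ with probability at most
$$\exp\Big(-\tfrac12\sum_u\nu(u)|L_u|\Big)\le e^{-1/(8\delta)}\le2^{-\ell}.$$
A union bound over $\sigma$ and over $s$ indices bounds the failure probability by $(R+1)^{|W|}k^s2^{-\ell s}\le2^{-s}$.

Suppose that (i) and (ii) hold and that $G$ has an independent set of size $2s$. Its vertices lie in distinct layers. Consider the $s$ vertices in the lowest layers. For each $w$ that occurs in their samples, keep one of the labels they assign to $w$. This defines a partial labeling $\sigma$, whose domain has measure at least $1/2$ by (i).

The set $\Pi(\sigma)$ lies in the union of the footprints of these $s$ vertices. By independence, it is disjoint from $B_j$ for each of the other $s$ layers. This contradicts (ii). $\square$

## EC.2. Supplementary Proofs for Section 4

Fix $d$. Define $\psi(y)=y_1/(y_1+\dots+y_d)$ on $\{0,1\}^d$, with $\psi(0)=0$. Let $\Psi:[0,1]^d\to[0,1]$ be its multilinear extension, that is, the expectation of $\psi$ on independent bits with the given means.

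For a finite set $X$, a distribution on tuples $(p_1,\dots,p_d)\in X^d$, and a function $F:X\to[0,1]$, let
$$\mathrm{val}(F)=\mathbb E\,\Psi(F(p_1),\dots,F(p_d)).$$

### EC.2.1. The Auxiliary Lemmas

The objective $\mathrm{val}$ rewards only the first member of each tuple, although a point may come first in one tuple and later in another. The first lemma shows that fixed prices can nevertheless express it.

**Lemma EC.1.** *Fix $\zeta>0$. From an explicitly listed distribution on $X^d$, one can construct in polynomial time a number $Z>0$ and an instance of Problem (1) with sets of size at most $d$ such that*
$$
\max_{F:X\to\{0,1\}}\mathrm{val}(F)-\zeta\ \le\ \frac{\mathrm{OPT}}Z\ \le\ \max_{F:X\to[0,1]}\mathrm{val}(F)+\zeta.
$$

*Proof.* Choose an integer $L\ge2$ with $(d^2+1)/L+L^{-1/2}\le\zeta$. The products are the pairs $(p,t)$ with $p\in X$ and $t\in[L2^L]$, and $(p,t)$ has price $L^t$. Consider the following experiment.

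1. Draw $(p_1,\dots,p_d)$ from the given distribution.
2. Draw $h$ uniformly from $\{0,\dots,L-1\}$. Split $[L2^L]$ into $2^h$ equal intervals and choose one of them, $I$, uniformly. Call its lower and upper halves $I^-$ and $I^+$.
3. Independently and uniformly, draw $t_1\in I^+$ and $t_2,\dots,t_d\in I^-$. Let $C=\{(p_j,t_j):j\in[d]\}$.

Each outcome adds its probability times $ZL^{-t_1}$ to $\lambda_C$, where $Z$ normalizes the total. Thus $\mathrm{Rev}(S)/Z=\mathbb E[L^{-t_1}\mathrm{Rev}_C(S)]$.

Fix $S$ and let $y_j=\mathbb I[(p_j,t_j)\in S]$. Both $L^{-t_1}\mathrm{Rev}_C(S)$ and $\psi(y)$ lie in $[0,1]$. They differ by at most $1/L$ when the $t_j$ are distinct. Each half of $I$ has at least $L$ elements, so the $t_j$ are distinct with probability at least $1-d^2/L$. Hence
$$|\mathrm{Rev}(S)/Z-\mathbb E\psi(y)|\le(d^2+1)/L. \tag{4}$$
For Boolean $F$, taking $S=\{(p,t):F(p)=1\}$ proves the first inequality of the lemma.

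For the second, let $F_J(p)$ be the fraction of $t\in J$ with $(p,t)\in S$. The bits $y_j$ are independent given the tuple and $I$, and $\Psi$ is $1$-Lipschitz in its first argument. Therefore
$$
\begin{aligned}
\mathbb E\psi(y)&=\mathbb E\,\Psi\big(F_{I^+}(p_1),F_{I^-}(p_2),\dots,F_{I^-}(p_d)\big)\\
&\le\mathbb E\,\mathrm{val}(F_{I^-})+\mathbb E\,|F_{I^+}(p_1)-F_{I^-}(p_1)|.
\end{aligned}\tag{5}
$$

Fix $p$. Start from the whole interval and pass to a random half $L$ times. The successive values $F_J(p)$ form a martingale in $[0,1]$, so its expected squared increments sum to at most $1/4$. The increment at $I$ has absolute value $|F_{I^+}(p)-F_{I^-}(p)|/2$. Averaging over $h$ gives $\mathbb E(F_{I^+}(p)-F_{I^-}(p))^2\le1/L$. The last term of (5) is thus at most $L^{-1/2}$, and (4) completes the proof. $\square$

We next define two distributions of a vector $\xi\in\{0,1\}^d$.

- Under $\mathcal P$, draw $(\xi_1,Y)=(1,0)$, $(1,\frac34)$ or $(0,\frac14)$ with probabilities $\frac19$, $\frac29$ and $\frac69$, respectively. Then draw $\xi_2,\dots,\xi_d$ independently with mean $Y$.
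- Under $\mathcal Q$, all bits are zero with probability $\frac13$. Otherwise they are independent fair bits.

Under $\mathcal P$, we have $\mathbb E\xi_1=\mathbb EY=\frac13$, $\mathbb E[\xi_1Y]=\frac16$ and $\mathbb EY^2=\frac18+\frac1{24}=\frac16$. Thus both distributions satisfy
$$\mathbb E\xi_i=\tfrac13,\qquad\mathbb E[\xi_i\xi_j]=\tfrac16\quad(i\ne j). \tag{6}$$

Give $\{0,1\}^R$ the product measure in which each bit has mean $1/3$. Let $T_\rho$ be the noise operator that keeps each bit with probability $\rho$ and otherwise resamples it. Let $\mathbb E_t$ average over coordinate $t$, and let $D_tf=f-\mathbb E_tf$.

Fix a rational $\eta\in(0,1)$ and set $\rho=\sqrt{1-\eta}$. Define $\mathrm{Inf}_t(f)=\|T_\rho D_tf\|_2^2$, which is convex in $f$. We use two standard facts (O'Donnell 2014, Chapters 8 and 10).

- If $f$ takes values in $[0,1]$, its Fourier expansion gives $\mathrm{Inf}_t(f)\le1$ and $\sum_t\mathrm{Inf}_t(f)\le\max_jj(1-\eta)^j\le1/\eta$.
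- By hypercontractivity, there is a $q\in(2,3]$, depending only on $\eta$, such that $\|T_\rho f\|_q\le\|f\|_2$ for every $R$ and every real function $f$.

**Lemma EC.2.** *Let $f:\{0,1\}^R\to[0,1]$ satisfy $\mathrm{Inf}_t(f)\le\tau$ for all $t$, and let $\tilde f=T_{1-\eta}f$. Draw strings $x^1,\dots,x^d$ whose columns $(x^1_t,\dots,x^d_t)$ are independent with law $\mathcal P$. Then*
$$\mathbb E\,\Psi(\tilde f(x^1),\dots,\tilde f(x^d))\le\frac1d+\frac{2d^3\tau^{q/2-1}}\eta.$$

*Proof.* Suppose first that the columns have law $\mathcal Q$. Conditionally independent bits with means $\tilde f(x^j)$ are then exchangeable, so the expectation is at most $1/d$.

Now switch the columns from $\mathcal Q$ to $\mathcal P$ one at a time. At every stage, each single string has the product measure above. When switching column $t$, write
$$\tilde f(x^j)=(\mathbb E_t\tilde f)(x^j)+\Delta_j,\qquad\Delta_j=(D_t\tilde f)(x^j).$$
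The first term does not depend on column $t$. The second is $x^j_t-\frac13$ times a quantity that does not depend on column $t$.

Expand $\Psi$ to second order around the vector of first terms. By (6), the terms of order at most two have the same expectation before and after the switch. The third partial derivatives of $\Psi$ are at most $4$ in absolute value on $[0,1]^d$. The remainder is therefore at most
$$\tfrac46\Big(\sum_j|\Delta_j|\Big)^3\le d^2\sum_j|\Delta_j|^3.$$
Since $|\Delta_j|\le1$ and $D_t\tilde f=T_\rho(T_\rho D_tf)$, hypercontractivity gives
$$\mathbb E|\Delta_j|^3\le\mathbb E|\Delta_j|^q\le\mathrm{Inf}_t(f)^{q/2}.$$
The switch thus changes the expectation by at most $2d^3\,\mathrm{Inf}_t(f)^{q/2}$. Finally, $\sum_t\mathrm{Inf}_t(f)^{q/2}\le\tau^{q/2-1}/\eta$. $\square$

### EC.2.2. Proof of Theorem 4

Take a label cover instance in which every $\pi_e$ is a bijection. Let $X=W\times\{0,1\}^R$, and write $(x\circ\pi)_t=x_{\pi(t)}$. Generate a tuple in $X^d$ as follows.

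1. Draw $u$ from $\nu$, and draw $d$ independent uniform edges $e_j=(u,w_j)$ at $u$.
2. Draw $x^1,\dots,x^d$ with independent columns of law $\mathcal P$.
3. Obtain $\tilde x^j$ from $x^j$ by resampling each bit, with mean $1/3$, independently with probability $\eta$.
4. Output $p_j=(w_j,\tilde x^j\circ\pi_{e_j})$ for $j\in[d]$.

Since $d$ and $R$ are constants, this distribution can be listed in polynomial time.

**Claim 3.** *If the value is at least $1-\delta$, then some Boolean $F$ has $\mathrm{val}(F)\ge\frac19-d(\delta+\eta)$.*

**Claim 4.** *If the value is at most $\delta$, then for every $\tau\in(0,1)$ and every $F:X\to[0,1]$,*
$$\mathrm{val}(F)\le\frac1d+\frac{2d^3\tau^{q/2-1}}\eta+\frac{4\delta}{\eta\tau^2}.$$

These claims imply the theorem. Given $\zeta>0$, choose $\eta$, then $\tau$, and then $\delta$ so small that the two bounds are at least $\frac19-\zeta$ and at most $\frac1d+\zeta$. By Lemma EC.1 and the Unique Games Conjecture, it is NP-hard to distinguish
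$$\mathrm{OPT}\ge Z\big(\tfrac19-2\zeta\big)\qquad\text{from}\qquad\mathrm{OPT}\le Z\big(\tfrac1d+2\zeta\big).$$
For small $\zeta$, the ratio of these thresholds exceeds $d/9-\epsilon$.

**Proof of Claim 3.** Let $\sigma$ satisfy at least a $1-\delta$ fraction of the edges, and set $F(w,x)=x_{\sigma(w)}$. Each $e_j$ is a uniformly random edge. Hence, with probability at least $1-d(\delta+\eta)$, we have $F(p_j)=x^j_{\sigma(u)}$ for all $j$. Column $\sigma(u)$ equals $(1,0,\dots,0)$ with probability at least $1/9$, and $\psi$ equals one at that point.

**Proof of Claim 4.** Write $F_w=F(w,\cdot)$. Let $f_u(x)$ be the average of $F_w(x\circ\pi_e)$ over the edges $e=(u,w)$ at $u$, and let $\tilde f_u=T_{1-\eta}f_u$. The points $p_j$ are independent given $u$ and $x^1,\dots,x^d$. By multilinearity,
$$\mathrm{val}(F)=\mathbb E_u\,\mathbb E\,\Psi(\tilde f_u(x^1),\dots,\tilde f_u(x^d)).$$
Call $u$ *exceptional* if $\mathrm{Inf}_t(f_u)>\tau$ for some $t$. By Lemma EC.2 and $\Psi\le1$, it suffices to show that the exceptional vertices have $\nu$-measure $\beta\le4\delta/(\eta\tau^2)$.

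Label each exceptional $u$ by such a coordinate $t$. For each $w$, the list $\{t':\mathrm{Inf}_{t'}(F_w)\ge\tau/2\}$ has at most $2/(\eta\tau)$ elements. Label $w$ by a uniformly random element of this list, and choose any remaining labels arbitrarily.

Let $u$ be exceptional with label $t$. By convexity, the average of $\mathrm{Inf}_{\pi_e^{-1}(t)}(F_w)$ over the edges at $u$ exceeds $\tau$. Influences are at most one, so $\pi_e^{-1}(t)$ lies in the list of $w$ for at least a $\tau/2$ fraction of these edges. Each such edge is satisfied with probability at least $\eta\tau/2$. The expected fraction of satisfied edges is therefore at least $\beta\eta\tau^2/4$. Since it is at most $\delta$, the bound on $\beta$ follows. $\square$
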